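# Two-Variable Quantified Markov Logic Networks and the Hardness of Counting Matrices with Two-Valued Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference in Markov Logic Networks (MLNs) with two variables takes time polynomial in the domain size. Quantified MLNs can also measure how many people the best-connected person knows, and the paper that introduced them asked whether their two-variable fragment keeps this guarantee. We show that adding this one statistic to a small explicit MLN makes inference #P₁-hard. Our main technical contribution involves no logic: counting 0/1 matrices with prescribed row and column sums is #P₁-complete when only two different row sums and two different column sums occur. The same holds for contingency tables, and for graphs with prescribed degrees that take at most four values.

## 1 Introduction

Markov Logic Networks (Richardson and Domingos 2006) describe distributions over relational structures by weighted first-order formulas. Since the formulas treat all domain elements alike, inference can sometimes be *lifted*, that is, carried out in time polynomial in the domain size. This is possible for all networks with two variables (Van den Broeck 2011; Van den Broeck, Meert, and Darwiche 2014).

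Gutiérrez-Basulto, Jung, and Kuželka (2018) introduced *Quantified MLNs (QMLNs)*, which mix the classical quantifiers with an averaging quantifier $\forall^*$. Their running example is the *influencer sentence*
$$\alpha_{\mathrm{inf}}=\exists x\,\forall^* y\colon \mathsf{knows}(x,y),$$
whose statistic is the maximum degree divided by the domain size. They asked whether QMLNs with two variables are liftable, and linked the question to model counting with counting quantifiers. Kuželka (2021) later proved that counting quantifiers with fixed thresholds preserve liftability. This does not cover $\alpha_{\mathrm{inf}}$, which involves thresholds as large as the domain.

Such thresholds lead to a classical enumeration problem, that of counting graphs or matrices with prescribed degrees. This problem was recently shown to be #P-complete (Liu and Meng 2026). That reduction writes its input into a long list of different degrees, whereas a fixed network can prescribe only a bounded number of them. In the instances that matter for lifted inference, a few integers must therefore encode both a machine and its input.

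**Objective and Contributions.** We show that these highly symmetric instances are already hard, and deduce a negative answer to the liftability question unless #P₁ ⊆ FP.

- (i) Counting 0/1 matrices, or nonnegative integer matrices, with at most two different row sums and two different column sums is #P₁-complete (Theorem 6). So is counting graphs with at most four different prescribed degrees (Corollary 7).
- (ii) Inference is #P₁-hard in an explicit two-variable MLN extended by the single sentence $\alpha_{\mathrm{inf}}$, even with fixed weights (Theorem 8).
- (iii) Using $\alpha_{\mathrm{inf}}$ merely as a query to that MLN is #P₁-hard, and so is two-variable weighted model counting with one majority axiom (Theorem 8).

**Outline of the Paper.** Section 2 collects background and Section 3 defines the problems. Section 4 proves the congruence on which the reduction rests. Sections 5 to 7 use matrix counts to compute, in turn, certain coefficient sums, weighted numbers of flows, and numbers of tilings. Section 8 returns to QMLNs. Sections 9 and 10 discuss related work and open problems.

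## 2 Background and Notation

### 2.1 Quantified Markov Logic Networks

We use function-free first-order logic with equality. A *world* $\omega$ is a structure on a finite domain $\Delta$. A *quantified sentence* $\alpha$ is a first-order formula closed by a prefix of quantifiers $\exists,\forall,\forall^*$. Its *statistic* $Q_\omega(\alpha)$ is obtained from the truth value, 0 or 1, of the formula by reading these quantifiers as maximum, minimum and mean over $\Delta$.

A QMLN $\Phi$ consists of first-order hard constraints and weighted quantified sentences $(\alpha_i,w_i)$. A world satisfying the hard constraints has probability $Z^{-1}\exp\sum_i w_iQ_\omega(\alpha_i)$, where $Z$ is the *partition function*. All other worlds have probability 0. The *marginal query* $Q_{\Phi,\Delta}[\alpha]$ is the expectation of $Q_\omega(\alpha)$. Ordinary MLNs correspond to prefixes consisting of $\forall^*$ only.

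If $\alpha_i$ has $k_i$ quantifiers $\forall^*$, then $c_i(\omega)=|\Delta|^{k_i}Q_\omega(\alpha_i)$ is an integer, and
$$Z=\sum_\omega\prod_i t_i^{\,c_i(\omega)},\qquad t_i=\exp\big(w_i/|\Delta|^{k_i}\big).\tag{1}$$
In lifted inference the sentences are fixed. The input is $|\Delta|$ in unary together with positive rationals $t_i$, and a task is *domain liftable* if it takes polynomial time. We also treat the variant in which the $w_i$ are fixed.

### 2.2 Counting with Unary Input

The class #P₁ consists of the #P functions with unary input (Valiant 1979). All integer inputs below are written in unary, a tuple of bounded length is coded as one number, and all reductions are polynomial-time Turing reductions. If #P₁ ⊆ FP, then E = NE. We reduce from the following tableau encoding of the universal machine of Beame et al. (2015).

**Fact 1** (Kuang et al. 2025, Lemma 3.2). *There are a finite set of tiles, horizontal and vertical compatibility relations, and tiles $\tau_1,\dots,\tau_4$ for which the following problem is #P₁-hard. Given $r,r'\ge1$, count the compatible tilings of the square grid of side $r+r'+2$ whose first row is $\tau_1\tau_2\tau_3^{\,r}\tau_4^{\,r'}$.*

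### 2.3 Primes

**Fact 2.** *(a) Every residue class coprime to $M$ contains a prime of size $M^{O(1)}$ (Linnik 1944). (b) For all large $x$ there is a prime in $(x,x+x^{2/3})$ (Ingham 1937).*

By (a), if $g$ is coprime to $N$, we can list $k$ primes congruent to $g$ modulo $N$ in time polynomial in $N$ and $k$. Indeed, take a prime $r>\max(N,k)$ and apply (a) to the classes modulo $Nr$ that are $g$ modulo $N$ and $1,\dots,k$ modulo $r$.

A rational is *$p$-integral* if $p$ does not divide its denominator. Congruences of polynomials and series are meant coefficientwise. By Chinese remaindering, a rational of polynomial bit length with a known denominator can be recovered from its residues modulo polynomially many primes not dividing that denominator.

## 3 The Influencer Network and Two-Valued Margins

**Definition 1 (Influencer network).** The vocabulary has the binary predicate $\mathsf{knows}$ and nine unary predicates: $\mathsf{club}$, and $\mathsf{core}_i,\mathsf{fan}_i$ for $1\le i\le4$. The hard constraints state that every element satisfies exactly one unary predicate and that, for all $x,y$ and $1\le j\le 4$,
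$$\begin{aligned}
x=y&\Rightarrow\neg\mathsf{knows}(x,y),\\
\mathsf{knows}(x,y)&\Rightarrow\mathsf{knows}(y,x),\\
\mathsf{fan}_j(x)&\Rightarrow\big(\mathsf{knows}(x,y)\Leftrightarrow\textstyle\bigvee_{i\le j}\mathsf{core}_i(y)\big),\\
\mathsf{club}(x)&\Rightarrow\big(\mathsf{knows}(x,y)\Leftrightarrow(\mathsf{club}(y)\wedge x\ne y)\big).
\end{aligned}$$
The network $\Phi_0$ adds ten weighted sentences: $\forall^*x\,\forall^*y\colon\mathsf{knows}(x,y)$, and $\forall^*x\colon \mathsf P(x)$ for each unary predicate $\mathsf P$. The *influencer network* $\Phi_1$ is $\Phi_0$ together with the weighted sentence $\alpha_{\mathrm{inf}}$.

Note that $\Phi_0$ is an ordinary two-variable MLN. Given the unary predicates, it describes an Erdős–Rényi graph on the core elements, and all other edges are determined.

**Definition 2 (Two-valued margins).** The problem $\mathsf{Mat}_{-1}$ asks for the number of 0/1 matrices with given row sums and column sums, where each of the two lists contains at most two different values. The problem $\mathsf{Mat}_{+1}$ asks the same for nonnegative integer matrices.

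An instance thus consists of eight integers: four sums and their multiplicities. We fix $\varepsilon\in\{-1,+1\}$ and treat both problems together.

## 4 Initial Observations

### 4.1 The Role of Symmetry

Without its symmetry axiom, the influencer network is covered by the following simple observation.

**Proposition 1.** *Suppose all sentences of a QMLN have the form $Q_1x\,Q_2y\colon\varphi$, where $\varphi$ is a Boolean combination of unary atoms, equalities and atoms $\mathsf R(x,y)$ with the arguments in this order. Then computing $Z$ is domain liftable.*

*Proof.* Fix the unary predicates; only the number of elements of each type matters. For $a\in\Delta$, let $\mathbf v(a)$ list, for each sentence, the number of $b$ satisfying $\varphi(a,b)$. This vector depends only on the atoms $\mathsf R(a,\cdot)$, and dynamic programming over $b$ counts the choices giving each value. Every statistic is a maximum, minimum or sum over $a$ of a function of $\mathbf v(a)$. A second dynamic program over $a$ therefore computes $Z$. ∎

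### 4.2 Matrix Counts as Inner Products

Put $\kappa_k=\varepsilon^{k-1}/k$. Then $\exp\sum_{k\ge1}\kappa_kX^k$ equals $1+X$ for $\varepsilon=-1$ and $1/(1-X)$ for $\varepsilon=+1$.

Take variables $\xi_1,\xi_2,\dots$, where $\xi_k$ has *weight* $k$. For an exponent vector $\mu$, write $\mu!=\prod_k\mu_k!$, $|\mu|=\sum_k\mu_k$ and $\kappa^\mu=\prod_k\kappa_k^{\mu_k}$. Define polynomials $H_b$ by
$$\sum_{b\ge0}H_bX^b=\exp\sum_{k\ge1}\xi_kX^k.$$
Thus $H_b$ is the sum of $\xi^\mu/\mu!$ over all monomials of weight $b$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form for which distinct monomials are orthogonal and $\langle\xi^\mu,\xi^\mu\rangle=\mu!\,\kappa^\mu$.

For variables $x=(x_1,\dots,x_n)$ and $k\in\mathbb Z$, let $\pi_k=\sum_u x_u^k$. Write $F[x]$ for the result of substituting $\kappa_k\pi_k$ for each $\xi_k$ in $F$, and put
$$\Gamma=\exp\sum_{k\ge1}\xi_k\pi_k=\sum_{\mathbf a\in\mathbb N^n}x^{\mathbf a}H_{a_1}\cdots H_{a_n}.$$
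Checking on monomials gives $\langle F,\Gamma\rangle=F[x]$. Moreover, $H_b[x]$ is the generating polynomial of the possible columns of length $n$ and sum $b$. Hence the number of matrices with row sums $a_i$ and column sums $b_j$ is
$$\Big\langle\prod_jH_{b_j},\ \prod_iH_{a_i}\Big\rangle.\tag{2}$$

Let $N\ge3$ be odd, so that $\kappa_N=1/N$. Multiplication by $\xi_N$ is adjoint to $N^{-1}\partial/\partial\xi_N$. Applying Taylor's formula twice yields
$$\langle Fe^{z\xi_N},Pe^{y\xi_N}\rangle=e^{yz/N}\big\langle F|_{\xi_N\to\xi_N+y/N},\ P|_{\xi_N\to\xi_N+z/N}\big\rangle.\tag{3}$$

### 4.3 Erasing the Low Variables

Call $\xi_1,\dots,\xi_{N-1}$ the *low* variables, and let $F^\circ$ be $F$ with the low variables set to 0. We show that, modulo a prime, adding many rows and columns of sum $N$ can replace $F$ by $F^\circ$.

Put $G=H_N-\xi_N$. This polynomial involves only low variables, and all its monomials have degree at least 2. Since $N$ is odd, each low $\xi_k$ occurs in exactly one quadratic monomial, namely $\xi_k\xi_{N-k}$, which has coefficient 1.

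For a prime $p>N$, let
$$\nu=\frac{(p-1)(N-1)}2,\qquad D=\prod_{1\le k<N/2}\big(1-(\kappa_k\kappa_{N-k}\,yz)^p\big),$$
and for integers $i,j$ define
$$\Lambda_{i,j}(F,P)=[z^{\nu-i}y^{\nu-j}]\;D\cdot\langle Fe^{zG},Pe^{yG}\rangle.$$
A polynomial is *admissible* if it has $p$-integral coefficients and involves only variables $\xi_k$ with $k<p$.

**Lemma 2.** *For admissible $F$ and $P$, the number $\Lambda_{i,j}(F,P)$ is $p$-integral. Modulo $p$:*

1. *$\Lambda_{i,j}(F,P)\equiv0$ if $i<0$ or $j<0$;*
2. *$\Lambda_{0,j}(F,P)\equiv\Lambda_{0,j}(F^\circ,P)$;*
3. *$\Lambda_{0,0}(1,1)\equiv1$.*

*Proof.* The form is bilinear and factors over the variables, so we may assume that $F=\xi^\beta$ and $P=\xi^{\beta'}$ are monomials in the low variables.

Expand both exponentials. A term is indexed by multiplicities $m=(m_\mu)$ and $m'=(m'_\mu)$ of the monomials $\xi^\mu$ of $G$ such that
$$\eta:=\beta+\sum_\mu m_\mu\mu=\beta'+\sum_\mu m'_\mu\mu.$$
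Its value is
$$\frac{\eta!}{m!\,m'!}\;\kappa^\eta\,z^{|m|}y^{|m'|}\prod_\mu(\mu!)^{-m_\mu-m'_\mu}.\tag{4}$$
Let $v$ denote the $p$-adic valuation. The numbers $\kappa_k$ and $\mu!$ have valuation 0. Since multinomial coefficients are integers,
$$v(\eta_k!)\ge\sum_\mu\mu_k\,v(m_\mu!),\qquad\text{so}\qquad v(\eta!)\ge\sum_\mu|\mu|\,v(m_\mu!)\ge2v(m!).$$
The same holds for $m'$. Thus (4) is $p$-integral, and it vanishes modulo $p$ unless all these inequalities are equalities.

Write $m_{(k)}$ for the multiplicity of $\xi_k\xi_{N-k}$. Equality forces $v(m_\mu!)=0$ whenever $|\mu|\ge3$, and then $v(\eta_k!)=v(m_{(k)}!)$. As $\eta_k\ge m_{(k)}$, and likewise for $m'$, a surviving term satisfies
$$\lfloor\eta_k/p\rfloor=\lfloor m_{(k)}/p\rfloor=\lfloor m'_{(k)}/p\rfloor\quad\text{for all }k<N.\tag{5}$$

Call a term *small* if all $\eta_k<p$. The terms satisfying (5) arise, each exactly once, from a small term by choosing $j_k\ge0$ for every $k<N/2$ and adding $pj_k$ to $m_{(k)}$ and $m'_{(k)}$. The quotients $\eta_k!/m_{(k)}!$ and $\eta_{N-k}!/m'_{(k)}!$ are products of consecutive integers, and this operation shifts each factor by $pj_k$. Modulo $p$, it therefore only multiplies (4) by $\prod_k(\kappa_k\kappa_{N-k}yz)^{pj_k}$. Summing over the $j_k$ gives the factor $1/D$. Hence $D\langle Fe^{zG},Pe^{yG}\rangle$ is congruent to the sum of the small terms.

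In a small term, comparing weights gives
$$\sum_kk\beta_k+N|m|=\sum_kk\eta_k\le(p-1)\binom N2=N\nu.$$
So $|m|\le\nu$, and likewise $|m'|\le\nu$. This proves Point 1. If $|m|=\nu$, then $\beta=0$, which proves Point 2.

In that case also $\eta_k=p-1$ for all $k<N$. Then $|\eta|=2\nu=2|m|$, so $m$ uses only quadratic monomials, each $p-1$ times. The same applies to $m'$ if $|m'|=\nu$. The only small term contributing to $\Lambda_{0,0}(1,1)$ thus has coefficient $\prod_k\kappa_k^{p-1}\equiv1$. ∎

**Example 1.** Let $\varepsilon=-1$, $N=3$ and $p=5$, so $\nu=4$. The numbers of $i\times i$ matrices with entries 0 and 1 and all line sums 3 are $1,0,0,1,24$ for $i=0,\dots,4$. By (2) and (3),
$$\Lambda_{0,0}(1,1)=[X^4]\;e^{-X/3}\Big(1+\frac{X^3}{3!^2}+\frac{24X^4}{4!^2}\Big)=\frac8{243}\equiv1\pmod5.\qquad\triangle$$

## 5 A Translation for Congruence Conditions

Let $N\ge3$ be odd, let $n\ge1$, and let $0\le\rho<N$ satisfy $N\mid n\rho$. For a Laurent polynomial $f$ in $x_1,\dots,x_n$, let $\mathcal E[f]$ be the sum of the coefficients of those monomials whose $n$ exponents are all congruent to $\rho$ modulo $N$. Inside $\mathcal E$ we may use the relations $x_u^N=1$. Put
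$$L(x)=\sum_{N<k<2N}\frac{\pi_k\pi_{-k}}k.$$

**Overview.** We compute $\mathcal E[L^h]$ with an oracle for $\mathsf{Mat}_\varepsilon$. The number $(2N)!^h\,\mathcal E[L^h]$ is an integer between 0 and $((2N)!\,n^2)^h$, so it suffices to compute $\mathcal E[L^h]$ modulo any given prime $p>3(h+1)N$. Rows and columns of sum $N$ erase the low variables, after which a column of sum $3N$ acts as $L$. A finite difference in the second row sum turns that sum into a congruence condition.

**The queries.** For $0\le m\le h$ and $0\le A\le3h$, consider
$$\big\langle H_{3N}^m\,e^{zH_N},\ H_{\rho+AN}^n\,e^{yH_N}\big\rangle.\tag{6}$$
By (2), the coefficient of $z^iy^j/(i!\,j!)$ counts the matrices with $n$ rows of sum $\rho+AN$, $j$ rows of sum $N$, $m$ columns of sum $3N$ and $i$ columns of sum $N$. This is an instance of $\mathsf{Mat}_\varepsilon$.

With $(A)_j=A(A-1)\cdots(A-j+1)$, define
$$U=\sum_{j=0}^3(3)_j\,(N/y)^jH_{jN},\qquad V_A=\sum_{j\ge0}(A)_j\,(N/z)^jH_{\rho+jN}.$$
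The shift $\xi_N\to\xi_N+z/N$ multiplies the generating function of the $H_b$ by $e^{zX^N/N}$. It therefore turns $H_{\rho+AN}$ into $(z/N)^AV_A/A!$. Similarly, the shift by $y/N$ turns $H_{3N}$ into $(y/N)^3U/6$. By (3), the series
$$\mathcal S_{m,A}=\langle U^me^{zG},V_A^ne^{yG}\rangle$$
equals (6) times $e^{-yz/N}$ times a known Laurent monomial. We can thus compute its coefficients up to any polynomial order.

**Taking differences.** Write $U^m=\sum_ty^{-t}U_{m,t}$ and $V_A^n=\sum_sz^{-s}V_{A,s}$. All these coefficients are admissible by the choice of $p$. The polynomial $U_{m,t}$ has weight $tN$, and
$$V_{A,s}=N^s\sum_{j_1+\dots+j_n=s}\ \prod_{u=1}^n(A)_{j_u}H_{\rho+j_uN}.$$
This is a polynomial in $A$ of degree $s$. Its leading coefficient is $N^sP_s$, where $P_s$ is obtained by applying $\mathcal E$ to the part of $\Gamma$ of weight $n\rho+sN$.

Fix $0\le t_0\le3h$, put $s_0=t_0-n\rho/N$, and suppose for now that $s_0\ge0$. We can compute
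$$d(A)=[z^{\nu-s_0}y^{\nu-t_0}]\,D\,\mathcal S_{m,A}=\sum_{s,t}\Lambda_{s_0-s,\,t_0-t}(U_{m,t},V_{A,s}).$$
By Point 1 of Lemma 2, the terms with $s>s_0$ or $t>t_0$ vanish modulo $p$. The $s_0$-th finite difference in $A$ removes those with $s<s_0$. Using Point 2, we obtain
$$\frac1{s_0!\,N^{s_0}}\sum_{A=0}^{s_0}(-1)^{s_0-A}\binom{s_0}Ad(A)\equiv\sum_{t=0}^{t_0}\Lambda_{0,t_0-t}(U^\circ_{m,t},P_{s_0})\pmod p.\tag{7}$$

**Correctness.** Since $D$ is a polynomial in $yz$, the value $\Lambda_{0,j}(F,P)$ at homogeneous $F$ and $P$ vanishes unless the weight of $P$ exceeds that of $F$ by $jN$. Hence $\Theta_j=\Lambda_{0,j}(1,\Gamma)$ is a homogeneous polynomial in $x$ of degree $jN$. It is $p$-integral for $j\le3h$, and $\Theta_0\equiv1$ by Point 3. Put $\Theta=\sum_{j=0}^{3h}y^{-j}\Theta_j$.

The polynomial $G$ involves only low variables, while $F^\circ$ involves none. As both the form and $\Gamma$ factor over the variables,
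$$\Lambda_{0,j}(F^\circ,\Gamma)=F^\circ[x]\cdot\Theta_j.$$
Applying $\mathcal E$ shows that the right side of (7) equals
$$[y^{-t_0}]\ \mathcal E\big[(U^\circ[x])^m\,\Theta\big].\tag{8}$$
If $s_0<0$, then (8) is 0, because $\mathcal E$ is applied to a polynomial of degree $t_0N<n\rho$. So we know (8) modulo $p$ for all $m\le h$ and $t_0\le3h$.

It remains to evaluate $U^\circ[x]$ under the relations $x_u^N=1$. We have $H_N^\circ=\xi_N$, $H_{2N}^\circ=\xi_{2N}+\xi_N^2/2$ and
$$H_{3N}^\circ=\xi_{3N}+\xi_N\xi_{2N}+\frac{\xi_N^3}6+\frac12\sum_{N<k<2N}\xi_k\xi_{3N-k}.$$
Furthermore $\pi_{jN}=n$, $\pi_{3N-k}=\pi_{-k}$ and $\kappa_k\kappa_{3N-k}=\frac{\varepsilon}{3N}\big(\frac1k+\frac1{3N-k}\big)$. Therefore
$$U^\circ[x]=\gamma+2\varepsilon N^2y^{-3}L,$$
where $\gamma$ is a known $p$-integral polynomial in $1/y$ that does not involve $x$. By the binomial theorem,
$$\sum_{m=0}^h\binom hm(-\gamma)^{h-m}\,\mathcal E\big[(U^\circ[x])^m\Theta\big]=(2\varepsilon N^2)^h\,y^{-3h}\,\mathcal E[L^h\Theta].$$
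Modulo $p$, the coefficient of $y^{-3h}$ on the left is known, and on the right it is $(2\varepsilon N^2)^h\mathcal E[L^h]$. We have proved the following.

**Proposition 3.** *Given $N,n,\rho$ as above and $h\ge0$, the number $\mathcal E[L^h]$ can be computed in polynomial time with an oracle for $\mathsf{Mat}_\varepsilon$.*

## 6 A Translation for Flows

**Overview.** A term $x_u^kx_v^{-k}/k$ of $L$ can be read as an arc from $u$ to $v$ with label $k$. We create several families of such arcs and confine their labels to a short range. One congruence modulo $N$ can then express a whole system of linear equations.

**Definition 3 (Flow problem).** Fix $E,J\ge1$. An instance of $\mathsf{Flow}_{E,J}$ consists of

- an $E\times J$ integer matrix $C$ with no zero column,
- an odd prime $n$ exceeding $EJ$ and all $|C_{ij}|$, and
- integers $R\ge1$, $c$, and $m_1,\dots,m_J\ge0$.

A *flow* consists of $J$ *families*, the $j$-th being a sequence of $m_j$ arcs. An arc has a tail and a head in $\{1,\dots,n\}$, possibly equal, and a label in $\{R+1,\dots,2R\}$. The *excess* $k_j(u)$ is the sum of the labels of the arcs of family $j$ with tail $u$, minus the corresponding sum for head $u$. The flow is *valid* if every vertex $u$ satisfies
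$$C\,\mathbf k(u)=0\qquad\text{and}\qquad k_1(u)\equiv c\pmod n.\tag{9}$$
Its weight is the product of the inverses of its labels. The task is to compute the total weight $W$ of the valid flows.

**Creating families.** Write $x^g=(x_1^g,\dots,x_n^g)$.

**Lemma 4.** *Fix $J$. In the setting of Proposition 3, given also $m_1,\dots,m_J\ge0$ and $g_1,\dots,g_J$ coprime to $N$, the number $\mathcal E\big[L^h\prod_jL(x^{g_j})^{m_j}\big]$ can be computed in polynomial time with an oracle for $\mathsf{Mat}_\varepsilon$.*

*Proof.* We use induction on $J$, the case $J=0$ being Proposition 3. Let $q>2N$ be a prime with $q\equiv g_J\pmod N$. Then $L^q\equiv L(x^q)\pmod q$, and $L(x^q)=L(x^{g_J})$ under the relations $x_u^N=1$. So the required number is congruent modulo $q$ to
$$\mathcal E\Big[L^{h+qm_J}\prod_{j<J}L(x^{g_j})^{m_j}\Big].$$
It has polynomial bit length and denominator dividing $(2N)!^{\,h+\sum m_j}$. Section 2.3 supplies enough primes $q$ of polynomial size to recover it. The recursion has constant depth. ∎

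**Encoding the equations.** Take an instance of $\mathsf{Flow}_{E,J}$ and put
$$f_j(X)=\sum_{i=1}^EC_{ij}X^i,\qquad T=1+4Rn\Big(1+\sum_jm_j\Big).$$
All entries of $C$, and all entries of $C\mathbf k(u)$ in any flow, have absolute value below $T/2$. For a nonzero integer vector $\mathbf e$ with such entries, $0<|\sum_ie_iT^i|<T^{E+1}$.

Let $\delta_{j1}$ be the Kronecker delta. Each polynomial $\delta_{j1}+f_j$ is nonzero modulo $n$ and has at most $E$ roots. Since $n>EJ$, we can find a residue $X_0$ that is a root of none of them.

Now let $\ell$ be any prime above a sufficiently large polynomial in the size of the instance. By Fact 2(b), there is a prime $N'>T^{E+1}$ such that $N=nN'$ satisfies
$$R\ell<N<(R+\tfrac12)\ell.\tag{10}$$
Define $g_j$ and $\rho$ modulo $N$ by
$$\begin{aligned}
g_j&\equiv f_j(T), &\rho&\equiv0 &&\pmod{N'},\\
g_j&\equiv\delta_{j1}+f_j(X_0), &\rho&\equiv c &&\pmod n.
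\end{aligned}$$
Then $N$ is odd, $N\mid n\rho$, and every $g_j$ is coprime to $N$.

**Correctness.** Consider the congruence $\sum_jg_jk_j(u)\equiv\rho\pmod N$. Modulo $N'$, it says that $C\mathbf k(u)=0$. Given this, modulo $n$ it says that $k_1(u)\equiv c$. So it is equivalent to (9), and
$$W=\mathcal E\Big[\prod_j\Big(\sum_{s=R+1}^{2R}\frac{\pi_{sg_j}\pi_{-sg_j}}s\Big)^{m_j}\Big].$$
By (10), $\ell$ does not divide $N$, and the multiples of $\ell$ between $N$ and $2N$ are exactly the numbers $s\ell$ with $R<s\le2R$. As $\ell>2R$, it follows that
$$\ell L\equiv\sum_{s=R+1}^{2R}\frac{\pi_{s\ell}\pi_{-s\ell}}s\pmod\ell.$$
Choosing $g'_j$ with $\ell g'_j\equiv g_j\pmod N$, we get
$$W\equiv\ell^{\sum m_j}\;\mathcal E\Big[\prod_jL(x^{g'_j})^{m_j}\Big]\pmod\ell.$$
Lemma 4 computes the right side. Since $(2R)!^{\sum m_j}W$ is an integer of polynomial bit length, polynomially many primes $\ell$ determine $W$.

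**Proposition 5.** *For all fixed $E$ and $J$, the problem $\mathsf{Flow}_{E,J}$ reduces to $\mathsf{Mat}_\varepsilon$.*

## 7 A Translation for Tilings

Take an instance $(r,r')$ of the problem in Fact 1. Let $S=r+r'+2$, index the cells by $\{0,\dots,S-1\}^2$, and number the tiles $0,\dots,K-1$. Put $R=2KS^2$.

**Overview.** One vertex of the flow will be a sink. Every other vertex is idle or describes a cell and its tile through the numbers of arcs that it sends to the sink. Further arcs join vertices that describe adjacent cells consistently.

**States and demands.** A *state* of a cell assigns tiles to the cell and to its right and lower neighbours, where these exist. The cell's tile must be compatible with the other assigned tiles, and must be the prescribed one if the cell lies in the first row. On each grid edge at its cell, a state *shows* the tile that it assigns to the right or lower end of that edge. Tilings correspond bijectively to choices of one state per cell such that both ends of every edge show the same tile.

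Partition the grid edges by direction and parity into four matchings. For each matching $\mathcal M$ and each $0\le\delta<K$ there will be a *link family* $f=(\mathcal M,\delta)$. In this family, an edge of $\mathcal M$ with left or upper end $(a,b)$, together with a tile $\tau$, has the *code*
$$R+1+K(aS+b)+\big((\tau+\delta)\bmod K\big).$$
The code lies in $\{R+1,\dots,2R\}$ and determines the edge and the tile.

The *demand* in $f$ of a cell with a state is 0 if $\mathcal M$ does not cover the cell. Otherwise it is the code of the covering edge and the tile shown on it. It has sign $+$ at the left or upper end of the edge and sign $-$ at the other end.

**Boxes.** Cut $\{0,\dots,S-1\}$ into $\{0\}$, $\{1\}$, $[2,r+1]$, $[r+2,S-2]$ and $\{S-1\}$, and split each part by parity. A *region* is a product of two nonempty pieces. Its cells have the form $(a_0+2\theta_1,\,b_0+2\theta_2)$ with $0\le\theta_i\le\lambda_i$. They all have the same states, and each matching covers either all or none of them.

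A *box* $B$ is a region together with a state. On a box, the demand in $f$ is an affine function $\sigma_{B,f,0}+\sigma_{B,f,1}\theta_1+\sigma_{B,f,2}\theta_2$ with integer coefficients of polynomial size. We add one *idle* box, with $\lambda_1=\lambda_2=0$ and all demands 0. The number of boxes is bounded by a constant.

**The flow instances.** Besides the link families, we use family 1, a family for each box $B$, and families $(B,i,+)$ and $(B,i,-)$ for $i=1,2$. The matrix $C$ expresses the equations
$$(R+1)\sum_Bk_B=2R\,k_1,\tag{11}$$
$$k_{B,i,+}+k_{B,i,-}=\lambda_{B,i}\,k_B\quad\text{for all }B,i,\tag{12}$$
$$2R\,k_f=\sum_B\big(\sigma_{B,f,0}\,k_B+\sigma_{B,f,1}\,k_{B,1,+}+\sigma_{B,f,2}\,k_{B,2,+}\big)\quad\text{for all }f.\tag{13}$$
Its dimensions are bounded and it has no zero column. Let $c=R+1$, and let $n>2R$ be a prime of polynomial size as required by Definition 3.

Call a vector $\mathbf m$ of family sizes *proper* if

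- $m_1=n-1$ and $m_{\mathrm{idle}}=n-1-S^2$,
- the sizes $m_B$ of the boxes of each region add up to its number of cells,
- $m_{B,i,+}+m_{B,i,-}=\lambda_{B,i}\,m_B$ for all $B,i$, and
- $m_{(\mathcal M,\delta)}=|\mathcal M|$ for all link families.

There are polynomially many proper vectors. So Proposition 5 lets us compute
$$\Sigma=\sum_{\mathbf m\text{ proper}}\frac{W(\mathbf m)}{\prod_jm_j!}.$$

**Correctness.** Consider a valid flow with proper sizes. As $R$ is even, $R+1$ and $2R$ are coprime. By (11) there are integers $\chi(u)$ with
$$k_1(u)=(R+1)\chi(u),\qquad\sum_Bk_B(u)=2R\,\chi(u).$$
They are all congruent to 1 modulo $n$ and add up to 0. Hence some vertex $o$, the *sink*, has $\chi(o)\le1-n$.

The box families contain only $n-1$ arcs in total. To produce the excess at $o$, all of them must have label $2R$, head $o$ and a tail other than $o$. Every $u\ne o$ has $\chi(u)\ne0$, so it is the tail of exactly one of these arcs. This assigns a box to $u$ and gives $\chi(u)=1$.

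Consequently, every $u\ne o$ is the tail of exactly one of the $n-1$ arcs of family 1. It is the head of none, since otherwise $k_1(u)\le R-1$. So these arcs have label $R+1$ and head $o$.

Equation (12) at $o$ forces all arcs of the families $(B,i,\pm)$ to have label $2R$, head $o$ and a tail other than $o$. At $u\ne o$, it says that $u$ is the tail of $\lambda_{B,i}$ of these arcs if its box is $B$, and of none otherwise. Let $\theta_i$ be the number of them in the family with sign $+$. Then each of the $S^2$ non-idle vertices $u\ne o$ describes a cell and a state. By (13), the excess of every $u\ne o$ in a link family equals its demand.

By properness, exactly $2|\mathcal M|$ vertices have nonzero demand in the family $(\mathcal M,\delta)$. The family has only $2|\mathcal M|$ arc ends, so it pairs up these vertices, and paired vertices have opposite demands. They therefore describe the two ends of one edge and show the same tile on it.

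In particular, every neighbour of a described cell is described. The grid is connected, so all $S^2$ cells are described, each exactly once. Their states form a tiling.

Conversely, choose a tiling, a sink, and an injection of the cells into the other vertices. The description above determines the multiset of arcs in every family, and the sizes are proper. Condition (9) holds at every $u\ne o$. It also holds at $o$, because $\mathbf k(o)=-\sum_{u\ne o}\mathbf k(u)$ and $-(n-1)c\equiv c\pmod n$.

For each tiling there are $n!/(n-1-S^2)!$ choices of sink and injection. The arcs can then be ordered in
$$\prod_jm_j!\Big/\prod_{\text{cells}}\prod_{i=1}^2\theta_i!\,(\lambda_i-\theta_i)!$$
ways, and the denominator does not depend on the tiling. Neither does the multiset of labels. There are $n-1$ labels $R+1$ in family 1, and $n-1+\sum_{\text{cells}}(\lambda_1+\lambda_2)$ labels $2R$ on the other arcs into the sink. As $\delta$ varies, each grid edge contributes each of its $K$ codes once.

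Thus $\Sigma$ is the number of tilings times a known positive rational, and $\mathsf{Mat}_\varepsilon$ is #P₁-hard. It belongs to #P₁ because a machine can guess the matrix. This proves our main result.

**Theorem 6.** *Counting 0/1 matrices with prescribed row and column sums is #P₁-complete when the row sums take at most two values and the column sums take at most two values. The same holds for nonnegative integer matrices.*

**Corollary 7.** *Counting labelled simple graphs with prescribed degrees is #P₁-complete when the degrees take at most four values.*

*Proof.* We use the standard passage to split graphs. Given $r$ row sums $a_i$ and column sums $b_j$ with equal totals, prescribe the degrees $a_i+r-1$ and $b_j$. The degree sums of the two sides differ by $r(r-1)$. This forces a clique on the row vertices and no edge among the column vertices. The remaining edges form a 0/1 matrix with the given sums. ∎

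## 8 On Lifted Inference in Two-Variable QMLNs

**Theorem 8.** *Each of the following tasks is #P₁-hard.*

1. *Computing the partition function of $\Phi_1$, or the probability of $\forall x\colon\mathsf{club}(x)$ in $\Phi_1$.*
2. *Computing either number to within $2^{-b}$, given $|\Delta|$ and $b$ in unary, for the fixed weights $w_i=\frac12\ln r_i$, where $r_1,\dots,r_{11}$ are the first eleven primes.*
3. *Answering the marginal query $Q_{\Phi_0,\Delta}[\alpha_{\mathrm{inf}}]$, that is, computing the expected maximum degree in the MLN $\Phi_0$.*
4. *Weighted model counting for the hard constraints of $\Phi_0$ together with the axiom "everyone knows at most half of the domain".*

*In particular, two-variable QMLNs are not domain liftable unless #P₁ ⊆ FP.*

*Proof.* Let $g$ be the number of graphs on $n$ vertices with prescribed degrees $d_1\le\dots\le d_4<n$, occurring $n_1,\dots,n_4$ times. Put $d_5=n$. Call a world *$k$-relevant* if it satisfies the hard constraints and has $n_i$ elements in $\mathsf{core}_i$, $d_{i+1}-d_i$ elements in $\mathsf{fan}_i$, $k$ elements in $\mathsf{club}$, and
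$$\frac12\sum_in_id_i+\sum_in_i(n-d_i)+\binom k2$$
edges.

An element of $\mathsf{core}_i$ knows $n-d_i$ fans, so the core elements of such a world have mean degree $n$. Fans have degree at most $n$. Hence the maximum degree $d^*$ outside the club is at least $n$, with equality exactly if the graph on the core has the prescribed degrees.

For $k=d_1$, the domain has $2n$ elements and club members have degree below $n$. So the number of $d_1$-relevant worlds with maximum degree at most $n$ is $g$ times a known multinomial coefficient.

*Points 1 and 4.* The sum (1) is a polynomial of polynomial degree in eleven variables. Interpolation yields the number $\mathcal N(\mathbf c)$ of worlds with each vector $\mathbf c=(c_i(\omega))_i$, and hence $g$. Exactly one world satisfies $\forall x\colon\mathsf{club}(x)$, so its probability determines $Z$. For Point 4, interpolate in the weights of the ten predicates on a domain of size $2n$.

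*Point 2.* The probability above is at least $2^{-\mathrm{poly}(|\Delta|)}$, so approximating it lets us approximate $Z$. We have
$$Z=\sum_{\mathbf c}\mathcal N(\mathbf c)\,\vartheta_{\mathbf c},\qquad\vartheta_{\mathbf c}=\prod_ir_i^{\,c_i/(2|\Delta|^{k_i})}.$$
Products of powers of distinct primes with distinct rational exponent vectors in $[0,1)^{11}$ are linearly independent over $\mathbb Q$ (Besicovitch 1940). The $\vartheta_{\mathbf c}$ are moreover algebraic integers with bounded conjugates, in a field of degree at most $(2|\Delta|^2)^{11}$. A nontrivial integer combination of them has norm at least 1 in absolute value. If its coefficients have polynomially many bits, its absolute value is therefore at least $2^{-\mathrm{poly}(|\Delta|)}$.

Consider the lattice spanned by the vectors $(\mathbf e_{\mathbf c},\lfloor2^b\vartheta_{\mathbf c}\rfloor)$, where the $\mathbf e_{\mathbf c}$ are unit vectors. Take the target $(\mathbf 0,\tilde Z)$, where $\tilde Z$ is an integer within 2 of $2^bZ$. The lattice point with coefficients $\mathcal N(\mathbf c)$ is within $2+2\sum\mathcal N(\mathbf c)$ of the target, whatever $b$ is.

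Babai's (1986) algorithm finds in polynomial time a lattice point whose distance to the target is optimal up to a factor exponential in the dimension. The difference $\mathbf u$ of the two coefficient vectors then satisfies
$$\|\mathbf u\|\le2^{\mathrm{poly}(|\Delta|)},\qquad\Big|\sum_{\mathbf c} u_{\mathbf c}\vartheta_{\mathbf c}\Big|\le2^{\mathrm{poly}(|\Delta|)-b}.$$
For a sufficiently large polynomial $b$, this forces $\mathbf u=0$. So we recover all $\mathcal N(\mathbf c)$.

*Point 3.* The partition function $Z_0$ of $\Phi_0$ is computable in polynomial time. The product $|\Delta|\,Z_0\,Q_{\Phi_0,\Delta}[\alpha_{\mathrm{inf}}]$ is a polynomial in the $t_i$, and interpolating it gives the sum of the maximum degrees of the $k$-relevant worlds. Dividing by a multinomial coefficient gives $\sum\max(d^*,k-1)$, summed over the core graphs with $\frac12\sum n_id_i$ edges. Since $d^*\ge n$, the values for $k=n+2$ and $k=0$ differ by exactly $g$. ∎

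## 9 Related Work

Two-variable weighted model counting remains tractable with a functionality axiom (Kuusisto and Lutz 2018), fixed counting quantifiers (Kuželka 2021), a linear order (Tóth and Kuželka 2023) and modulo counting (Sun et al. 2026). By Theorem 8, inference in two-variable QMLNs reduces to none of these formalisms unless #P₁ ⊆ FP. With only one variable, thresholds that grow with the domain do preserve tractability (Kuželka 2026).

On the negative side, #P₁-hardness is known for three variables (Beame et al. 2015), for two variables with two linear orders (Kuang et al. 2025), and for two variables with a unary function symbol (Kuželka 2026). These proofs write a universal machine into the sentence. The network of Definition 1 contains no machine, which enters only through the numbers in the oracle queries. Satisfiability for two-variable logic with percentage quantifiers is undecidable (Bednarczyk et al. 2021), but this gives no lower bound for counting the models of a fixed sentence.

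Counting contingency tables is #P-hard for margins written in binary (Dyer, Kannan, and Mount 1997). Liu and Meng (2026) proved #P-completeness for unary margins, also for 0/1 matrices and graphs, and they report independent work by Panova on the matrix problems. Their instances may have equal column sums but use unboundedly many different row sums. Our problems have only polynomially many instances of each size, so they are not #P-hard unless NP ⊆ P/poly. Polynomial-time methods exist for bounded degrees and margins (Gessel 1990; Miller and Harrison 2013). Pak (2018) surveys the wider question of which enumeration problems admit polynomial-time formulas.

Several of our tools are borrowed. Formula (2) is the classical scalar product formula for symmetric functions (Macdonald 1995). Liu and Meng also combine the Frobenius congruence with Chinese remaindering, in their case to make row sums indivisible. Lemma 2 is similar in spirit to the modular formulas of Glynn (1998), where only multiplicities $p-1$ survive. Interpolation in the weights follows Beame et al. (2015) and Kuželka (2021), and recovering algebraic numbers by lattice reduction goes back to Kannan, Lenstra, and Lovász (1988).

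## 10 Discussion and Future Work

A single influencer statistic on a symmetric relation makes exact two-variable inference #P₁-hard, because matrices with two row sums and two column sums are already #P₁-hard to count. The results concern exact or high-precision answers. For a fixed weight, $\alpha_{\mathrm{inf}}$ changes the probability of each world by a bounded factor, so additive estimates of marginals can be obtained by sampling from $\Phi_0$.

The fully regular cases remain open: graphs with one prescribed degree, matrices with one row sum and one column sum, and the network that has only $\alpha_{\mathrm{inf}}$ and the graph axioms. Our proof does not reach them, since it uses one value on each side to erase the low variables and the other to carry the computation. It would also be useful to classify the sets of statistics that lie between Proposition 1 and Theorem 8.
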